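# SHARP PARTICLE COUNTS FOR ROBUST ESTIMATION UNDER BIVARIATE CHI-SQUARE UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the worst-case expectation of a bounded cost of $T$ i.i.d. inputs whose common distribution lies within $\chi^2$-distance $\eta$ of a benchmark. Lam and Ghosh (2013) approximate this non-convex program by replacing the benchmark with $n$ sampled particles. For two inputs and every $\eta>0$, we show that the largest possible mean error in the optimal value has order $\min\{1,\sqrt{(1+\eta\log(1+\eta)\log n)/n}\}$. For $T\ge2$ and $\eta\ge1$, the square root is multiplied by $T^{3/2}$. In both regimes no estimator based on the same draws has a better order, so the root-$n$ rate known for one input is unattainable for two. For a fixed bivariate problem with a unique worst-case distribution, we prove a central limit theorem when the symmetrization of the cost is non-degenerate under that distribution. An example shows that without non-degeneracy the logarithm persists in a single fixed problem.

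## 1 INTRODUCTION

The input distribution of a simulation model is rarely known exactly. One way to account for this is to report the worst value of the performance measure over a neighborhood of a benchmark distribution (Glasserman and Xu 2014). When the model uses several independent copies of one input, the worst case should respect that structure. This leads to the program

$$
\begin{array}{rll}
V(P_0)=&\max & Z(Q):=E_Q[h(X_1,\dots,X_T)]\\
&\text{subject to}& X_1,\dots,X_T\sim Q,\ \text{i.i.d.}\\
&&\chi^2(Q,P_0):=E_{P_0}(dQ/dP_0-1)^2\le\eta .
\end{array}\tag{1}
$$

Lam and Ghosh (2013) give an ascent method for the bivariate case $T=2$. For continuous $P_0$, their Heuristic 1 first replaces $P_0$ by the empirical distribution $\hat P_n$ of $n$ draws, or *particles*. We ask how large $n$ must be for $V(\hat P_n)$ to be close to $V(P_0)$, assuming only that $h$ is bounded. The difficulty is overfitting. The sampled program has one decision variable per particle, and its feasible distributions are singular with respect to a continuous benchmark.

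For $T=1$ the program is convex and the error has order $n^{-1/2}$ at a fixed radius; see Duchi and Namkoong (2021) and Li (2026). For general $T$, Ghosh and Lam (2019, Theorem 1) show that the sampled maximum is at least $Z(Q)-O_p(n^{-1/2})$, for any fixed strictly feasible $Q$ with bounded likelihood ratio. This does not limit the overshoot. The closest two-sided results are those of Bender and Krauthgamer (2026) and Bei and Wu (2026), who obtain the rate $n^{-1/2}$ for sampled maximum cuts and dense multilinear programs. There each variable has its own bounded domain. In (1), a single particle can carry a likelihood ratio of order $\sqrt n$. The following informal example suggests why this changes the answer.

**Example 1** An observation consists of a type in $\{0,1,\dots,d\}$ and $d$ fair signs. Each nonzero type has a small probability $s$. If the first input has type $j\ne0$, the cost is the $j$-th sign of the second input, and otherwise it is zero. At constant $\chi^2$-cost, one can raise the probability of one type to order $\sqrt s$ and also bias the matching sign. The optimal value therefore behaves like the square root of the *largest* probability of a nonzero type. If $s$ is a small multiple of $(\log n)/n$ and there are many types, the particles overrepresent some type by a large factor.

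Our main result identifies the exact order of the error. Let $|h|\le1$ and $n\ge2$, and suppose that

$$T=2\ \text{ and }\ \eta>0,\qquad\text{or}\qquad T\ge2\ \text{ and }\ \eta\ge1.\tag{2}$$

Then, up to absolute constants, the worst-case mean error is

$$r_n=\min\left\{1,\ \sqrt{\frac{T^3\,[\,1+\eta\log(1+\eta)\log n\,]}{n}}\right\},\tag{3}$$

both for the particle approximation and for the best estimator that sees $P_0$ only through $n$ draws. Thus, for $\eta\ge1$ and small $\varepsilon$, accuracy $\varepsilon$ takes on the order of $M\log M$ particles, where $M=T^3\eta\log(1+\eta)/\varepsilon^2$. This count does not depend on the dimension of the input. It is cubic in $T$, although the joint $\chi^2$-distance can be as large as $(1+\eta)^T-1$.

We do not determine the order for $T\ge3$ with $\eta<1$. Also, our results concern global optimal values. For a local method that returns a feasible point of the sampled program, they bound only the overshoot.

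Section 2 collects the basic tools. Section 3 proves the upper and lower bounds, and a central limit theorem for bivariate problems with a unique, non-degenerate maximizer. Section 4 gives a fixed problem on which the approximation is not root-$n$ consistent.

## 2 THE PARTICLE APPROXIMATION

The inputs take values in a Polish space $\mathcal X$, and $h:\mathcal X^T\to[-1,1]$ is Borel measurable. Averaging $h$ over permutations does not change $Z$, so we assume that $h$ is symmetric whenever convenient. Write

$$\rho=1+\eta,\qquad \mathcal B(P)=\{Q\ll P:\chi^2(Q,P)\le\eta\},\qquad \Gamma_P(f)=\sup_{Q\in\mathcal B(P)}Qf,$$

where $Qf=\int f\,dQ$. The $L^2(P)$ norm is $\|\cdot\|_P$, the Euclidean norm is $|\cdot|$, and $f\vee a=\max(f,a)$. The Kullback-Leibler divergence satisfies $KL\le\log(1+\chi^2)$ by Jensen's inequality. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

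Coinciding particles may be treated as distinct points. Indeed, merging copies does not increase the $\chi^2$-distance, and splitting mass equally among copies preserves it.

Let $\epsilon_i$ be independent fair signs. We use three standard facts.

1. *Contraction* (Ledoux and Talagrand 1991, Theorem 4.12 and its proof). If the $\phi_i$ are $\ell$-Lipschitz, then $E\sup_t\sum_i\epsilon_i\phi_i(t_i)\le\ell\, E\sup_t\sum_i\epsilon_it_i$ over any bounded set of vectors $t$. If also $\phi_i(0)=0$, the same holds for the absolute values of the sums, with constant $2\ell$.
2. *Bounded differences* (McDiarmid 1989). Suppose a function of $k$ signs changes by at most $d$ when one sign is flipped. Then it exceeds its mean by more than $d\sqrt{k\tau/2}$ with probability at most $e^{-\tau}$.
3. *Duality* (Duchi and Namkoong 2021, Lemma 1). For bounded $f$,
$$\Gamma_P(f)=\min_{\lambda\in\mathbb R}\{\lambda+\sqrt\rho\,\|(f-\lambda)_+\|_P\}.\tag{4}$$

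For $|f|\le2$, the objective in (4) is at least $\max\{\lambda,\lambda-\sqrt\rho(2+\lambda)\}$. All its minimizers therefore lie in a compact interval $I$ that depends only on $\eta$.

For $|f|\le1$ we also use a form of (4) that goes back to Iyengar (2005):

$$\Gamma_P(f)=\min_{a,b\in[-1,1]}\{P(f\vee a)+\sqrt\eta\,\|(f\vee a)-b\|_P\}.\tag{5}$$

Here "$\le$" follows from $Qf\le Q(f\vee a)$ and Cauchy-Schwarz. For "$\ge$", take an optimal $\lambda\le1$ in (4), put $a=\lambda\vee(-1)$ and $b=P(f\vee a)$, and apply $Pg+\sqrt\eta\,sd_P(g)\le\sqrt\rho\|g\|_P$ to $g=(f-\lambda)_+$.

**Proposition 1** For every bounded $h$, every $P_0$ and every $\eta>0$, we have $E|V(\hat P_n)-V(P_0)|\to0$.

*Proof.* Given $\delta>0$, choose a finite partition of $\mathcal X$ and a function $h'$, constant on products of cells, with $\|h'\|_\infty\le\|h\|_\infty$ and $\|h-h'\|_{P_0^T}\le\delta$. By Cauchy-Schwarz, replacing $h$ with $h'$ changes $V(P)$ by at most $\rho^{T/2}\|h-h'\|_{P^T}$, for any $P$. Moreover $E\|h-h'\|^2_{\hat P_n^T}\le\delta^2+O(1/n)$. So it suffices to treat $h'$.

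For $h'$, the value depends only on the vector $w$ of cell probabilities. Discard the $P_0$-null cells. If $q\in\mathcal B(w)$ and $0<t<1$, then $\chi^2((1-t)q+tw,w)\le(1-t)^2\eta$. Hence $(1-t)q+tw\in\mathcal B(w')$ for all such $q$, once $w$ and $w'$ are close enough to the true cell probabilities. The value is therefore continuous there, and the law of large numbers finishes the proof. □

## 3 THEORETICAL PROPERTIES

We first prove an inequality that controls the norm in (5). We then derive the upper bound, the matching lower bound and the limit theorem.

### 3.1 A Maximal Inequality

Let $A$ be a finite matrix with $n\ge2$ rows and entries in $[-1,1]$. Let $\pi$ be the uniform distribution on its columns, and let $K\ge0$. Define

$$\mathcal F=\{A\nu:KL(\nu,\pi)\le K\},\qquad \mathcal G=\{(f\vee a)-b:\ f\in\mathcal F,\ a,b\in[-1,1]\}.\tag{6}$$

Fix a set $B$ of rows and $t>0$. The variational formula for $KL$ and Jensen's inequality give

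$$t\,E\sup_{f\in\mathcal F}\sum_{i\in B}\epsilon_if_i\le K+\log\sum_y\pi_y\,E\,e^{t\sum_{i\in B}\epsilon_iA_{iy}}\le K+t^2|B|/2 .$$

The expected supremum is thus at most $\sqrt{2K|B|}$. Now write $g_i=(f_i-a)_++(a-b)$ and apply contraction. If $a$ and $b$ are each confined to an interval of length $\gamma$, we obtain

$$E\sup_g\sum_{i\in B}\epsilon_ig_i\le(\sqrt{2K}+2\gamma)\sqrt{|B|}.\tag{7}$$

**Proposition 2** We have
$$E\sup_{g\in\mathcal G\setminus\{0\}}\frac{|\sum_i\epsilon_ig_i^2|}{|g|}\le C\sqrt{1+K\log n}.$$

The proof splits the coordinates by magnitude, as in the work of Bourgain (2014) and Haviv and Regev (2016) on restricted isometries. It encodes the pieces by a record of multiplicative updates, a device used in that setting by Burstein, Iosevich, and Krause (2026). We need a version that allows the truncation at $a$ and in which the logarithm multiplies only $K$.

*Proof.* Let $J=\lceil\log_2n\rceil$ and $\gamma_j=2^{-j}$. Fix $g=(f\vee a)-b$ with $f=A\nu\in\mathcal F$.

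*Approximation.* Start from $\tilde\nu=\pi$ and run stages $j=1,\dots,J$. In stage $j$, as long as some row $i$ and sign $s$ satisfy $s(f_i-(A\tilde\nu)_i)>\gamma_j$, multiply each $\tilde\nu_y$ by $e^{s\gamma_jA_{iy}}$ and renormalize. By Hoeffding's lemma, such an update changes $KL(\nu,\tilde\nu)$ by

$$-s\gamma_jf_i+\log\sum_y\tilde\nu_ye^{s\gamma_jA_{iy}}\le-\gamma_j^2/2 .$$

If stage $j$ makes $m_j$ updates, it follows that $\sum_jm_j\gamma_j^2\le2K$. With $M_j=m_1+\dots+m_j$, summing geometric series gives

$$\sum_jM_j\gamma_j^2\le 8K/3.\tag{8}$$

Let $f^{(j)}$ be the value of $A\tilde\nu$ after stage $j$. Round $a$ and $b$ down to multiples $a_j,b_j$ of $\gamma_j$, and put $g^{(j)}=(f^{(j)}\vee a_j)-b_j$. Then $\|g-g^{(j)}\|_\infty\le2\gamma_j$.

*Level sets.* Let $B_j$ be the set of rows $i$ for which $j$ is the first index with $|g_i^{(j)}|\ge3\gamma_j$. On $B_j$ we have $\gamma_j\le|g_i|\le10\gamma_j$, so

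$$\sum_j\gamma_j^2|B_j|\le|g|^2.\tag{9}$$

The remaining rows have $|g_i|\le5/n$, and they contribute at most $5|g|$ to $\sum_ig_i^2$.

*Counting.* The *record of depth $j$* consists of $a_j$, $b_j$ and the ordered list of triples (stage, row, sign) used in the first $j$ stages. It determines $g^{(1)},\dots,g^{(j)}$, and hence $B_j$. As $g$ varies, at most $25^j(2n^2)^M$ records of depth $j$ have $M$ triples. Assign each of these the length $\ell=5j+M\log(4n^2)$. Then $\sum e^{-\ell}\le1/2$, where the sum is over all records.

*Concentration.* For each record of depth $j$, define

$$\Psi^\pm=\sup_{g'}\ \pm\sum_{i\in B_j}\epsilon_i\min\{(g_i')^2,100\gamma_j^2\},$$

where $g'\in\mathcal G$ has its two parameters in $[a_j,a_j+\gamma_j]$ and $[b_j,b_j+\gamma_j]$. Contraction and (7) give $E\Psi^\pm\le20\gamma_j(\sqrt{2K}+2\gamma_j)\sqrt{|B_j|}$. Flipping one sign changes $\Psi^\pm$ by at most $200\gamma_j^2$. By bounded differences and a union bound, with probability at least $1-e^{-\tau}$ every record satisfies

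$$\Psi^\pm\le C\gamma_j\sqrt{|B_j|}\,\sqrt{K+\gamma_j^2(\ell+\tau)} .$$

On this event, take any $g$ and add the bounds for its $J$ records. Cauchy-Schwarz, (9) and (8) yield

$$\frac{|\sum_i\epsilon_ig_i^2|}{|g|}\le5+C\Big(JK+\sum_j\gamma_j^2\,[5j+\tau+M_j\log(4n^2)]\Big)^{1/2}\le C\sqrt{1+\tau+K\log n}.$$

Integrating this tail bound proves the claim. □

### 3.2 Error Guarantee

**Theorem 1** Suppose (2) holds and $n\ge2$. For every $P_0$ and every $h$ with $|h|\le1$,
$$E|V(\hat P_n)-V(P_0)|\le Cr_n .$$

We reduce the non-convex objective to linear ones by the minimax argument of Bender and Krauthgamer (2026), and we sum over doubling sample sizes as in Bei and Wu (2026). In their problems the linear optimal values are sums over the sampled variables. Ours contain the norm in (5), which is where Proposition 2 enters.

*Proof.* Condition on $2n$ particles $x_1,\dots,x_{2n}$, and let $u$ be the uniform vector on them. For $i\le n$ set $\sigma_i=\epsilon_i$ and $\sigma_{n+i}=-\epsilon_i$, and let $p_i=(1+\sigma_i)/(2n)$ for $i\le 2n$. Unconditionally, $(V(p),V(u))$ has the law of $(V(\hat P_n),V(\hat P_{2n}))$.

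*Linear objectives.* Let $\mathcal F$ be as in (6), for a matrix with $2n$ rows that does not depend on the signs. Put $\Delta=\max_{f\in\mathcal F}|\Gamma_p(f)-\Gamma_u(f)|$. By (5) and the inequality $|\|g\|_p-\|g\|_u|\le|\|g\|_p^2-\|g\|_u^2|/\|g\|_u$,

$$\Delta\le\frac1{2n}\sup_{g\in\mathcal G}\Big|\sum_i\sigma_ig_i\Big|+\sqrt{\frac\eta{2n}}\ \sup_{g\in\mathcal G\setminus\{0\}}\frac{|\sum_i\sigma_ig_i^2|}{|g|}.$$

Split each sum into its first and last $n$ terms. Bound the first supremum by (7) with $\gamma=2$; the absolute value costs a factor of 2 because $0\in\mathcal G$. Bound the second by Proposition 2. This gives

$$E\Delta\le Cn^{-1/2}\Big(\sqrt{1+K}+\sqrt{\eta(1+K\log n)}\Big).\tag{10}$$

*Matching.* The sets $\mathcal F$, $\mathcal B(p)$ and $\mathcal B(u)$ are compact and convex. For each $q\in\mathcal B(p)$, the minimax theorem gives

$$\min_{q'\in\mathcal B(u)}\max_{f\in\mathcal F}\langle q-q',f\rangle=\max_{f\in\mathcal F}\{\langle q,f\rangle-\Gamma_u(f)\}\le\Delta.\tag{11}$$

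The same holds with $p$ and $u$ exchanged. We now choose $A$ and $K$, in two cases. In both, $q\in\mathcal B(p)$ and $q'\in\mathcal B(u)$ are arbitrary and $h$ is symmetric.

1. *$\eta\ge1$.* Index the columns by $(T-1)$-tuples $y$ of particles, and let $A_{iy}=h(x_i,y)$. Telescoping gives
$$Z(q)-Z(q')=T\langle q-q',A\nu\rangle,\qquad \nu=\frac1T\sum_{t=1}^Tq^{\otimes(t-1)}\otimes (q')^{\otimes(T-t)}.$$
Both $1+\chi^2(q,u)$ and $1+\chi^2(q',u)$ are at most $2\rho\le\rho^2$. Since $KL$ is convex and additive over products, $KL(\nu,\pi)\le K:=2T\log\rho$. Then (11) gives $|V(p)-V(u)|\le T\Delta$.

2. *$T=2$ and $\eta<1$.* Let $\mathbf h$ be the matrix $(h(x_i,x_j))$, and put
$$\nu=u+\tfrac14(q-p)+\tfrac14(q'-u),\qquad A_{iy}=\tfrac13\big(2\mathbf h_{iy}-(\mathbf hu)_i\big),\qquad e=\mathbf h(p-u).$$
Since $p\le2u$, the vector $\nu$ is a probability vector, and $\chi^2(\nu,u)\le(\sqrt{2\eta}+\sqrt\eta)^2/16\le\eta$. We may therefore take $K=\eta$. Furthermore
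$$Z(q)-Z(q')=\langle q-q',\mathbf h(q+q')\rangle=\langle q-q',6A\nu+e\rangle,$$
and $|\langle q-q',e\rangle|\le(\sqrt{2\rho}+\sqrt\rho)\|e\|_u\le4\|e\|_u$. Then (11) gives $|V(p)-V(u)|\le6\Delta+4\|e\|_u$. Finally, $Ee_i^2\le1/n$ for each $i$, and $\eta\le2\log\rho$.

*Summation.* In both cases (10) yields

$$E|V(\hat P_n)-V(\hat P_{2n})|\le C\sqrt{T^3(1+\eta\log\rho\,\log n)/n}.$$

Add these bounds at $n,2n,4n,\dots$. The sum is at most a constant times its first term, and Proposition 1 identifies the limit as $V(P_0)$. The error is also at most 2, which completes the proof. □

### 3.3 Optimality

**Theorem 2** Suppose (2) holds and $n\ge2$. There are a finite set $\mathcal X$ and a cost $h$ with $|h|\le1$, depending on $n,T,\eta$, such that every estimator $\hat V$ based on $h$, $\eta$ and $n$ i.i.d. draws from $P_0$ satisfies
$$\sup_{P_0}E|\hat V-V(P_0)|\ge cr_n .$$

*Proof.* We use the usual testing argument. Suppose the value at one benchmark is separated by $G$ from the values at all benchmarks in some family. Suppose also that a mixture of the sample laws of that family is within $\chi^2$-distance 1 of the sample law of the first benchmark. The total variation distance is then at most $1/2$. So, under one of these benchmarks, $\hat V$ errs by at least $G/2$ with probability at least $1/4$.

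First let $T=2$, $\eta<1$ and $\eta^2\log n<1$, so that $r_n\le4/\sqrt n$. Take $\mathcal X=\{0,1\}$ and $h=x_1$. A Bernoulli benchmark with parameter $w\le1/2$ has value $w+\sqrt{\eta w(1-w)}$. Comparing $w=1/2$ with $w=1/2-1/(4\sqrt n)$ proves the claim.

In all remaining cases, $\eta\log\rho\,\log n$ is bounded below by a positive absolute constant. With $\kappa=T^3\eta\log\rho$, it is enough to obtain a separation of order $\min\{1,\sqrt{\kappa\log n/n}\}$.

*Parameters.* Let $\Lambda=10^6$, let $c_0$ be a small absolute constant, and put

$$s=c_0\min\Big\{\frac{\log n}n,\frac1\kappa\Big\},\qquad k=\Big\lceil\frac{T\log\rho}4\Big\rceil,\qquad D=\lceil\Lambda ks^{-1/8}\rceil,$$

$$d=kD,\qquad\beta=ds,\qquad\alpha=\sqrt{k\Lambda s\eta/2}.$$

We claim that, for small enough $c_0$,

$$\beta\le\min(1,\eta)/8,\qquad\alpha\le1/T,\qquad e^{n\Lambda^2s}\le s^{-1/8}.\tag{12}$$

The last bound holds because $s\le n^{-1/2}$, which gives $ns\le2c_0\log(1/s)$. For the other two, note that $\beta\le2\Lambda k^2s^{7/8}$.

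If $\eta\ge1$, then $k\le T\log\rho$ and $\log^2\rho\le\eta$, so $k^3\le\kappa$. Hence $\beta\le2\Lambda c_0^{5/24}$ and $T^2\alpha^2\le\Lambda c_0$.

If $T=2$, $\eta<1$ and $\eta^2\log n\ge1$, then $k=1$. Hence $\beta\le2\Lambda\sqrt s\le2\Lambda\sqrt{c_0/\log n}\le2\Lambda\sqrt{c_0}\,\eta$ and $\alpha^2\le\Lambda c_0$. This proves (12). Its first bound also implies $(1-\beta)^{-1}\le\rho^{1/4}$.

*Construction.* A point is a pair $(z,y)$, with type $z\in\{0,\dots,d\}$ and $y\in\{\pm1\}^d$. Under every benchmark, $y$ is uniform and independent of $z$. Under $P_\emptyset$, each nonzero type has probability $s$.

Divide the nonzero types into $k$ groups of size $D$. For a set $S$ containing one type from each group, define $P_S$ by

$$P_S(z=j)=s\,(1+\Lambda\mathbf 1\{j\in S\}-\Lambda/D),\qquad j\ge1.$$

Type 0 has probability $1-\beta$ under all these benchmarks.

Let $T_1=\lfloor T/2\rfloor$. If $z_1,\dots,z_{T_1}$ are all zero, set $h=0$. Otherwise let $j$ be the first nonzero one, and set $h=\operatorname{sign}\big(\sum_{t>T_1}y_t(j)\big)$, with $\operatorname{sign}(0)=0$. For every $Q$,

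$$Z(Q)=\omega\sum_{j\ge1}Q(z=j)\,m_j,\qquad\omega=\sum_{t=0}^{T_1-1}Q(z=0)^t,\qquad m_j=E_Q\operatorname{sign}\Big(\sum_{t>T_1}y_t(j)\Big).$$

*Value at $P_\emptyset$.* Let $Q\in\mathcal B(P_\emptyset)$, and let $K_j$ be the $KL$ divergence of the law of $y(j)$ from that of a fair sign. Since the signs are independent under $P_\emptyset$, we have $\sum_jK_j\le\log\rho$. Pinsker's inequality gives $m_j^2\le2TK_j$. By the triangle inequality,

$$\Big(\sum_{j\ge1}Q(z=j)^2\Big)^{1/2}\le\sqrt{s\beta}+\sqrt{s\eta}\le2\sqrt{s\eta}.$$

Since $\omega\le T/2$, Cauchy-Schwarz gives $V(P_\emptyset)\le\sqrt{2\kappa s}$.

*Value at $P_S$.* Put $\theta=\sqrt{\log\rho/(4k)}\le T^{-1/2}$ and define $Q$ as follows. With probability $\alpha$, the type is uniform on $S$ and $y$ is uniform. Otherwise the type is 0 and the signs are independent, with mean $\theta$ on $S$ and mean 0 elsewhere. This $Q$ is feasible, because

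$$1+\chi^2(Q,P_S)\le\frac{\alpha^2}{k\Lambda s}+\frac{(1+\theta^2)^k}{1-\beta}\le\frac\eta2+\sqrt\rho\le\rho .$$

By (12), $\omega\ge T_1/2\ge T/6$.

Consider a sum of $2l+1$ or $2l+2$ independent signs of mean $v$. The derivative in $v$ of its expected sign is $(2l+1)\binom{2l}l4^{-l}(1-v^2)^l\ge\sqrt{l+1}\,(1-v^2)^l$. With $T-T_1$ summands and $0\le v\le T^{-1/2}$, this is at least $\sqrt T/4$. Under $Q$ the signs in $S$ have mean $(1-\alpha)\theta\ge\theta/2$, so $m_j\ge\sqrt T\theta/8$ for $j\in S$. Consequently

$$V(P_S)\ge T^{3/2}\alpha\theta/48=\sqrt{\Lambda\kappa s/8}\,/48\ge7\sqrt{\kappa s}.$$

*Indistinguishability.* Let $\bar P$ be the average of $P_S^n$ over $S$. For independent uniform $S$ and $S'$, the size $|S\cap S'|$ is binomial with parameters $k$ and $1/D$. By (12),

$$1+\chi^2(\bar P,P_\emptyset^n)=E\big[1+s\Lambda^2(|S\cap S'|-k/D)\big]^n\le\big(1+e^{n\Lambda^2s}/D\big)^k\le e^{1/\Lambda}<2 .$$

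The testing argument applies with $G=5\sqrt{\kappa s}$, which has the required order. □

### 3.4 Asymptotic Normality

Now let $T=2$, and fix $h$, $P_0$ and $\eta>0$. For a maximizer $Q^*$ of (1), the *symmetrization* of Lam and Ghosh (2013) is

$$H^*(x)=E_{Q^*}[h(x,Y)]+E_{Q^*}[h(Y,x)].$$

Degeneracy of the symmetrization is one of the stopping criteria of their algorithm. At a unique maximizer, its non-degeneracy removes the logarithm.

**Theorem 3** Suppose $T=2$, the cost is bounded, (1) has a unique maximizer $Q^*$, and $Var_{Q^*}(H^*)>0$. Let $L^*=dQ^*/dP_0$. There are unique $\lambda^*\in\mathbb R$ and $\mu>0$ with $(H^*-\lambda^*)_+=2\mu L^*$ almost surely under $P_0$. If $X_1,\dots,X_n$ are the particles, then

$$V(\hat P_n)-V(P_0)=\frac\mu n\sum_{i=1}^n\big(L^*(X_i)^2-\rho\big)+o_p(n^{-1/2}).$$

In particular, $\sqrt n\,(V(\hat P_n)-V(P_0))$ converges in distribution to $N\big(0,\mu^2Var_{P_0}((L^*)^2)\big)$.

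*Proof.* Write $P=P_0$, take $h$ symmetric with $|h|\le1$, and put $h\xi(x)=\int h(x,y)\,\xi(dy)$. We regard $Z$ as a quadratic form on measures. Constants may depend on $\eta$, and probabilities are outer probabilities where necessary. As a set of densities, $\mathcal B(P)$ is weakly compact in $L^2(P)$. The form $Z$ is weakly continuous on it because $h$ is a Hilbert-Schmidt kernel.

*Multipliers.* First-order optimality gives $Q^*H^*=\Gamma_P(H^*)$. For any minimizer $\lambda$ in (4), equality therefore holds throughout

$$Q^*H^*\le\lambda+P[L^*(H^*-\lambda)_+]\le\lambda+\sqrt\rho\,\|(H^*-\lambda)_+\|_P .$$

Thus $H^*\ge\lambda$ almost surely under $Q^*$, and non-degeneracy gives $\|(H^*-\lambda)_+\|_P>0$. Equality in Cauchy-Schwarz then gives $\|L^*\|_P^2=\rho$ and $(H^*-\lambda)_+=2\mu L^*$ with $\mu>0$. Under $Q^*$, the function $H^*=\lambda+2\mu L^*$ is non-constant, so this identity determines $\lambda$ and $\mu$. In particular (4) has a unique minimizer $\lambda^*$.

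*Equicontinuity.* For $Q\in\mathcal B(P)$, $Q'\in\mathcal B(\hat P_n)$ and $\lambda\in I$, put

$$\xi=Q+Q'-2Q^*,\qquad H=h(Q+Q')=H^*+h\xi,\qquad\psi=(H-\lambda)_+^2,$$

and let $\psi^*=(H^*-\lambda^*)_+^2$. Given $\delta>0$, choose $h'$ as in Proposition 1, with cells $S_1,\dots,S_k$. Call $(Q,Q',\lambda)$ *$\delta$-close* if $|\lambda-\lambda^*|\le\delta$ and $|\xi(S_j)|\le\delta/k$ for all $j$. We claim that

$$E\sup_{\delta\text{-close}}\big|(\hat P_n-P)(\psi-\psi^*)\big|\le C(\delta+n^{-1/2})\,n^{-1/2}.\tag{13}$$

Introduce $n$ further independent draws. Enlarge the range of $Q'$ to all distributions with $1+\chi^2(Q',\hat P_{2n})\le2\rho$, keeping the conditions on the cells. This range is invariant under swaps between the two samples. Symmetrization by random signs and contraction bound the left side of (13) by

$$\frac Cn\,E\sup\Big|\sum_{i\le n}\epsilon_i\big(h'\xi(X_i)+(h-h')\xi(X_i)+\lambda^*-\lambda\big)\Big|.$$

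The first and last parts each contribute at most $\delta\sqrt n$ to the expectation. With $W(y)=\sum_i\epsilon_i(h-h')(X_i,y)$, the middle part is at most $3\sqrt\rho\|W\|_P+\sqrt{2\rho}\|W\|_{\hat P_{2n}}$. Both squared norms have mean at most $n\delta^2+2$. This proves (13).

Taking one cell, $h'=0$ and $\delta$ large covers all triples. Hence $\sup|(\hat P_n-P)\psi|\to0$ in probability. By (4), also $\sup_H|\Gamma_{\hat P_n}(H)-\Gamma_P(H)|\to0$ in probability.

*Localization.* Let $Q_n'$ maximize $Z$ over $\mathcal B(\hat P_n)$. Following the auxiliary maximization idea of Bei and Wu (2026), let $Q_n$ maximize $Z(Q+Q_n')$ over $Q\in\mathcal B(P)$. With $H_n=h(Q_n+Q_n')$, first-order optimality gives $Q_nH_n=\Gamma_P(H_n)$. Therefore

$$V(\hat P_n)-V(P)\le Z(Q_n')-Z(Q_n)=(Q_n'-Q_n)H_n\le\Gamma_{\hat P_n}(H_n)-\Gamma_P(H_n).\tag{14}$$

Both ends tend to zero in probability. So $Z(Q_n')$ and $Z(Q_n)$ both tend to $V(P)$.

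For a fixed Borel set $S$, let $V_t$ denote the value with cost $h+t\mathbf 1_S(x_1)$. By compactness and uniqueness, its maximizers over $\mathcal B(P)$ converge weakly to $Q^*$ as $t\to0$. Hence $V_t(P)=V(P)+tQ^*(S)+o(t)$. Proposition 1 gives

$$Z(Q_n')+tQ_n'(S)\le V_t(\hat P_n)=V_t(P)+o_p(1).$$

Using small $t$ of both signs shows that $Q_n'(S)\to Q^*(S)$ in probability. The same argument applies to $Q_n$.

Let $\xi_n=Q_n+Q_n'-2Q^*$. For each fixed $h'$ we now have $\|h'\xi_n\|_\infty\to0$ in probability, while $E\|(h-h')\xi_n\|_P\le4\sqrt\rho\,\delta$ by Cauchy-Schwarz. Thus $\|H_n-H^*\|_P\to0$ in probability. The objectives in (4) for $H_n$, under either $P$ or $\hat P_n$, therefore converge uniformly on $I$ to the objective for $H^*$ under $P$. Their minimizers converge to $\lambda^*$.

*Expansion.* Evaluate both terms on the right of (14) at the minimizer $\lambda_n$ for $P$, and put $\psi_n=(H_n-\lambda_n)_+^2$. For each $\delta$, the triple $(Q_n,Q_n',\lambda_n)$ is $\delta$-close with probability tending to one. Since $\psi^*=4\mu^2(L^*)^2$ and $P\psi^*=4\mu^2\rho>0$, (13) gives

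$$V(\hat P_n)-V(P)\le\sqrt\rho\,\Big(\sqrt{\hat P_n\psi_n}-\sqrt{P\psi_n}\Big)=\mu(\hat P_n-P)(L^*)^2+o_p(n^{-1/2}).$$

For the lower bound, take $Q_n=Q^*$ and let $Q_n'$ maximize $Z(Q^*+Q')$ over $\mathcal B(\hat P_n)$. Both inequalities in (14) are then reversed. Repeating the argument with the minimizer for $\hat P_n$ gives the same expansion from below. □

## 4 A DEGENERATE PROBLEM

The costs in Theorem 2 change with $n$. We finish with a single problem on which the error has the order allowed by Theorem 1 for all large $n$. It shows that the variance condition in Theorem 3 cannot be dropped.

**Theorem 4** For every $\eta>0$, there are a benchmark $P_0$, a bounded bivariate cost $h$ and a constant $c_\eta>0$ such that (1) has a unique maximizer and

$$\Pr\Big(V(\hat P_n)-V(P_0)\ge c_\eta\sqrt{\log n/n}\Big)\to1 .$$

*Proof.* Let $\theta=\min(1,\sqrt\eta)/2$. A point is $(z,y)$, with $z\in\{0,1,\dots\}$ and $y$ an infinite sequence of signs. Under $P_0$ the signs are fair, and independent of each other and of $z$. Type $j\ge1$ has probability $s_j=\theta^2/(4j^4)$, so $\beta:=P_0(z\ne0)\le\theta^2/2$.

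For each nonempty finite set $U$ of positive integers, write $y_U=\prod_{j\in U}y(j)$. Choose summable weights $w_U>0$ with $w_{\{j\}}=\sqrt{\rho s_j}/\theta$, and define the bounded cost

$$h\big((z,y),(z',y')\big)=\mathbf 1\{z\ge1\}\big(y'(z)-\theta/2\big)-\sum_Uw_U\,y_U\,y'_U .$$

Put $q_j=Q(z=j)$ and $m_U=E_Qy_U$, and abbreviate $\{j\}$ to $j$. Then

$$Z(Q)=\sum_{j\ge1}\big[q_j(m_j-\theta/2)-w_jm_j^2\big]-\sum_{|U|\ge2}w_Um_U^2.\tag{15}$$

*The true value.* For $Q\in\mathcal B(P_0)$, Cauchy-Schwarz gives $q_j\le\sqrt{\rho s_j}=\theta w_j$. If $m_j>\theta/2$, the $j$-th bracket in (15) is at most $w_j(\theta m_j-\theta^2/2-m_j^2)<0$. If $m_j\le\theta/2$, the bracket is nonpositive, and it vanishes only when $q_j=m_j=0$.

Hence $Z(Q)\le0$, with equality exactly when $z=0$ almost surely and $y$ is uniform. This distribution is feasible, since $(1-\beta)^{-1}\le\rho$. It is therefore the unique maximizer $Q^*$, and $V(P_0)=0$. Its symmetrization vanishes $Q^*$-almost surely.

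*An overrepresented type.* Let $\Lambda=16\rho/\theta^2$, let $b>0$ be small, and put

$$M=\lceil\Lambda b\log n\rceil,\qquad j_n=\big\lceil(\theta^2n/(4b\log n))^{1/4}\big\rceil .$$

For large $n$ and $j_n<j\le2j_n$, we have $(b/17)\log n\le ns_j\le b\log n$. The number $N_j$ of particles of type $j$ then satisfies

$$\Pr(N_j\ge M)\ge(ns_j/M)^Me^{-2ns_j}\ge(18\Lambda)^{-M}n^{-2b}\ge n^{-1/8},$$

provided $b$ is small enough in terms of $\Lambda$.

Multinomial counts satisfy $\Pr(\bigcap_j\{N_j<M\})\le\prod_j\Pr(N_j<M)$ (Mallows 1968). Since $j_nn^{-1/8}\to\infty$, with probability tending to one some $j$ in this range has $N_j\ge M$. Take the first such $j$. This choice does not depend on the signs.

*The sampled value.* Let $Q$ spread mass $\alpha=\theta\sqrt{M/n}$ uniformly over the particles of type $j$. Spread the remaining mass over the particles of type 0, in proportion to $1+\theta y(j)$. By the law of large numbers, $m_j=\theta+o_p(1)$ and

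$$1+\chi^2(Q,\hat P_n)\le\theta^2+\frac{1+\theta^2}{1-\beta}+o_p(1)\le1+3\theta^2+o_p(1).$$

Since $4\theta^2\le\eta$, the distribution $Q$ is feasible with probability tending to one.

Condition on all types and all $j$-th signs, which together determine $Q$. For $U\ne\{j\}$, the values of $y_U$ at the particles are independent fair signs. When $Q$ is feasible, the conditional mean of $m_U^2$ is therefore at most $\rho/n$. Hence $\sum_{U\ne\{j\}}w_Um_U^2=O_p(1/n)$.

Finally, $s_j\le M/(\Lambda n)$ gives $w_j\le\frac14\sqrt{M/n}$. Substituting in (15),

$$Z(Q)\ge\Big(\frac{\theta^2}2-\frac{\theta^2}4-o_p(1)\Big)\sqrt{\frac Mn}.$$

Since $M\ge\Lambda b\log n$, this proves the theorem. □
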